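# Optimal differentially private learning of quantum states

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum state of dimension $d$ can be learned from $O(\log d)$ labeled measurements, and it can be learned online with $O(\log d)$ mistakes. Whether a comparable number suffices under approximate differential privacy has remained open. We show that it does not, and we determine the optimal rate. With $n$ exactly labeled measurements, the minimax mean squared prediction error is $d^{1/4}/(n\epsilon)$ under $(\epsilon,\delta)$-differential privacy and $d^{1/2}/(n\epsilon)$ under pure differential privacy, up to logarithmic factors. The upper bounds release a noisy Gaussian random projection of the square root of a state. The lower bounds hold for pure states and for learners that may output any function. We also determine the sample complexity, at fixed accuracy, of learners that must output a state. It is $d^{1/2}/\epsilon$ under approximate privacy and $d/\epsilon$ under pure privacy, again up to logarithmic factors.

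## 1 Introduction

Full tomography of a $q$-qubit state requires resources polynomial in its dimension $d=2^q$. Prediction is much cheaper. Aaronson (2007) showed that $O(\log d)$ labeled measurements suffice to predict, at fixed accuracy, most further measurements from the same unknown distribution. Aaronson et al. (2018) obtained an $O(\log d)$ mistake bound when the measurements are chosen by an adversary.

For Boolean concept classes, such a mistake bound has a strong consequence. It yields a learner with approximate differential privacy (DP) whose sample size is polynomial in the number of mistakes (Bun et al., 2020; Ghazi et al., 2021; Moran and Yan, 2026). Arunachalam et al. (2021) introduced private PAC learning of quantum states and asked whether online learning leads to approximate privacy there as well. They showed that the Boolean conversion from stable to private learners breaks down. This excludes one technique, but it gives no lower bound for arbitrary learners.

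To our knowledge, the best available bounds under approximate privacy are the non-private lower bound of order $\log d$ and an upper bound of order $\sqrt d$ that follows from communication protocols. It was therefore unknown whether a state can be learned privately from a number of examples polynomial in the number of qubits.

In this paper we answer this question in the negative and show that neither bound is the truth. Up to logarithmic factors, the minimax mean squared error is $d^{1/4}/(n\epsilon)\wedge1$ under approximate privacy and $d^{1/2}/(n\epsilon)\wedge1$ under pure privacy. At fixed accuracy we also treat *proper* learners, which must output a state. The sample complexity is $d^{1/\nu}/\epsilon$ up to logarithmic factors, with $\nu$ as follows.

| | approximate DP | pure DP |
|---|---|---|
| arbitrary predictor | $d^{1/4}/\epsilon$ ($\nu=4$) | $d^{1/2}/\epsilon$ ($\nu=2$) |
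| proper | $d^{1/2}/\epsilon$ ($\nu=2$) | $d/\epsilon$ ($\nu=1$) |

*Table 1. Sample complexity at small fixed accuracy. The entries are the same for exact labels, single measurement outcomes and arbitrary bounded labels.*

The upper bound rests on two facts. The square root of an entropy-regularized estimator is stable in Frobenius norm. A Gaussian projection of this square root still predicts well after noise of size $d^{-1/4}$ is added to every entry. The lower bound associates with every predictor a Lipschitz function of the hidden vector. The function is small on average, but has size $d^{1/4}$ wherever the predictor is accurate. A fingerprinting argument then shows that a private learner cannot make it that large.

Section 2 states the model. Section 3 gives the algorithms and their privacy guarantees, and Section 4 gives matching upper and lower bounds on the risk. Section 5 covers proper learners and noisy labels. All proofs are in the Appendix.

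### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. A standard complex Gaussian has independent real and imaginary parts of variance $1/2$. The standard normal distribution function is $\Phi$, and $\mathrm{clip}$ is the projection onto $[-1,1]$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$.

Our theorems assume $n,d\ge2$, $1/n\le\epsilon\le1$ and $0\le\delta\le n^{-2}$. We let $L$ be the smallest odd integer that is at least $8\log(nd/\delta)$, where $\delta$ is read as $1$ in the pure case. Learners are assumed jointly measurable in the sample, their coins and the test point.

### 1.2 Related works

Pure private learning is governed by one-way communication complexity (Feldman and Xiao, 2014), and Arunachalam et al. (2021) extended the lower-bound direction to quantum states. Estimating an expectation value to constant accuracy takes $\Theta(\sqrt d)$ classical bits (Raz, 1999; Gavinsky et al., 2007; Gosset and Smolin, 2019). The exponent $1/2$ in the first row of Table 1 can be assembled from these results, and we do not claim it as new. They give no lower bound under approximate privacy.

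Arunachalam et al. (2021) illustrate their obstruction to the stable-to-private conversion with Pauli measurements. Pauli measurements alone cannot give an exponential lower bound for all learners. On a fixed family of $M$ measurements, the mistake bound of Aaronson et al. (2018) gives a constant-accuracy cover of log-size $O(\log M\log d)$, from which the exponential mechanism can select. Golowich (2021) studies private learning of general real-valued classes under a growth condition. Aaronson and Rothblum (2019) study a different notion, in which privacy protects quantum registers. General private convex optimization over the set of states needs about $d/\epsilon$ examples (Gopi et al., 2023).

Random projection has been used for private linear prediction by Nguyen et al. (2020) and Arora et al. (2022), and for private kernel learning by Lee et al. (2025). As in the last work, we add noise after a data-independent Gaussian projection, bound the sensitivity with high probability over that projection, and charge the exceptional event to $\delta$. Perturbing a regularized minimizer goes back to Chaudhuri et al. (2011).

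Our lower bounds build on fingerprinting (Bun et al., 2014; Cai et al., 2021), packing (Hardt and Talwar, 2010), and the padding and repetition of records (Bassily et al., 2014). The exponents for proper learners parallel those of private principal component analysis (Kapralov and Talwar, 2013; Dwork et al., 2014). Fingerprinting usually correlates a parameter estimate with the data. An arbitrary predictor supplies no such estimate, and Lemma 5 provides a substitute.

## 2 Problem formulation

### 2.1 State learning

Let $\mathcal S$ be the set of $d\times d$ density matrices. Let $\mathcal X$ be the set of Hermitian $d\times d$ matrices with $\|X\|\le1$. A two-outcome measurement $0\preceq E\preceq I$ corresponds to $X=2E-I$.

A learner receives an i.i.d. sample $S=((X_i,Y_i))_{i\le n}$ from a distribution $P$ on $\mathcal X\times[-1,1]$ and returns a function $h:\mathcal X\to[-1,1]$. It is *proper* if it always returns $h(X)=\operatorname{tr}(\omega X)$ for some $\omega\in\mathcal S$. Define

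$$\mathcal E(h)=\mathbb E_P(h(X)-Y)^2,\qquad \mathrm{opt}=\min_{\rho\in\mathcal S}\mathbb E_P(\operatorname{tr}(\rho X)-Y)^2,$$

and let $\mathcal E_S$ be the empirical version of $\mathcal E$. We say that $P$ has *exact labels* if $Y=\operatorname{tr}(\rho X)$ almost surely for some $\rho\in\mathcal S$. The distribution of $X$ is arbitrary and unknown.

### 2.2 Privacy

**Definition 1.** A learner $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in B)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in B)+\delta$ for all events $B$ and all samples $S,S'$ that differ in one record. Privacy is *pure* if $\delta=0$.

**Definition 2.** The minimax risk is $\mathfrak R(\epsilon,\delta)=\inf_{\mathcal A}\sup_P\mathbb E\,\mathcal E(\mathcal A(S))$. The infimum is over $(\epsilon,\delta)$-DP learners and the supremum is over distributions with exact labels.

We use three standard facts, valid for all $\epsilon\in(0,1]$.

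**Proposition 1 (Gaussian mechanism; Dwork and Roth, 2014, Theorem A.1).** If $0<\delta<1$ and $s\ge\|\mu-\mu'\|\sqrt{2\log(1.25/\delta)}/\epsilon$, then $N(\mu,s^2I)$ and $N(\mu',s^2I)$ satisfy the inequality of Definition 1.

**Proposition 2 (Exponential mechanism; McSherry and Talwar, 2007).** Let $\Pi$ be a fixed probability measure. Let $R_S(V)$ be a bounded score that changes by at most $b/n$ when one record changes. Sampling $V$ with $\Pi$-density proportional to $\exp(-\epsilon nR_S(V)/(2b))$ is $(\epsilon,0)$-DP. Moreover, for every probability measure $Q$,

$$\mathbb E R_S(V)\le\mathbb E_QR_S+\frac{2b\,\mathrm{KL}(Q\|\Pi)}{n\epsilon}.$$

The inequality is the Gibbs variational principle: the law of $V$ minimizes the right side over $Q$.

**Proposition 3 (Generalization).** If $h$ is the output of an $(\epsilon,\delta)$-DP learner, then $\mathbb E\,\mathcal E(h)\le e^\epsilon\,\mathbb E\,\mathcal E_S(h)+4\delta$.

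To see this, replace one record by an independent copy and integrate Definition 1 over the level sets of the loss on that record.

## 3 Random projection-based DP state learning algorithms

### 3.1 Random projection of a state

**Definition 3.** Let $G$ and $Z$ be independent $d\times m$ matrices with i.i.d. standard complex Gaussian entries. The *noisy projection* of $\rho\in\mathcal S$ at level $\sigma$ is

$$V=\sqrt\rho\,G+\sigma Z.$$

We denote its law by $Q_\rho$, and the law of $\sigma Z$ by $\Pi$.

**Lemma 1.** Suppose $0<\sigma^2\le d^{-1/2}$.

1. For each $X\in\mathcal X$ and each column $v$ of $V$, the variable $v^*Xv$ has mean $\operatorname{tr}(\rho X)+\sigma^2\operatorname{tr}X$ and variance at most $4$.
2. $\mathrm{KL}(Q_\rho\|\Pi)\le m/\sigma^2$.
3. For each fixed $d\times d$ matrix $A$, we have $\mathbb P(\|AG\|_F>2\sqrt m\,\|A\|_F)\le e^{-m}$.

At $\sigma=d^{-1/4}$ the noise in a column is about $d^{1/4}$ times longer than the signal. The variance of the prediction is nevertheless bounded.

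By part 3, privacy depends on the sensitivity of $\sqrt\rho$ in Frobenius norm. Entropy regularization controls this quantity. For a convex loss $\ell$ on $[-2,2]$, put

$$\hat\rho(S;\ell,\lambda)=\operatorname*{arg\,min}_{\rho\in\mathcal S}\ \frac1n\sum_{i=1}^n\ell(\operatorname{tr}(\rho X_i)-Y_i)+\lambda\operatorname{tr}(\rho\log\rho).\tag{1}$$

**Lemma 2.** If $\ell$ is $b$-Lipschitz and $S,S'$ differ in one record, then

$$\big\|\sqrt{\hat\rho(S;\ell,\lambda)}-\sqrt{\hat\rho(S';\ell,\lambda)}\big\|_F\le\frac{b}{n\lambda}.$$

### 3.2 Algorithms and their privacy guarantees

Both algorithms release one matrix for each accuracy level. Set

$$J=\lceil\log_4n\rceil,\qquad\gamma_j=2^{-j},\qquad m_j=16L/\gamma_j^2,\qquad\sigma=d^{-1/4}.$$

Matrices $V_j\in\mathbb C^{d\times m_j}$, $1\le j\le J$, define a predictor $h$ in two steps.

1. Split the columns of $V_j$ into $L$ equal groups, and average $v^*Xv-\sigma^2\operatorname{tr}X$ within each group. Let $h_{V_j}(X)$ be the median of the $L$ averages.
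2. Put $H_0=0$. Let $H_j$ be the point of $[H_{j-1}-3\gamma_{j-1},H_{j-1}+3\gamma_{j-1}]\cap[-1,1]$ nearest to $h_{V_j}(X)$. Set $h(X)=H_J$.

The second step ensures that a failure at a fine level causes only a small error.

> **Algorithm 1 (approximate DP).** For $j=1,\dots,J$:
>
> 1. Set $\ell_j(u)=(|u|-\gamma_j)_+$ and $\lambda_j=12L^{3/2}d^{1/4}/(n\epsilon\gamma_j)$.
> 2. Compute $\hat\rho_j=\hat\rho(S;\ell_j,\lambda_j)$.
> 3. Draw a fresh noisy projection $V_j$ of $\hat\rho_j$ with $m_j$ columns.
>
> Return the predictor defined by $V_1,\dots,V_J$.

> **Algorithm 2 (pure DP).** For $j=1,\dots,J$:
>
> 1. For $V\in\mathbb C^{d\times m_j}$, let $R_j(V)$ be the fraction of records with $|h_V(X_i)-Y_i|>3\gamma_j$.
> 2. Draw $V_j$ with $\Pi$-density proportional to $\exp(-\epsilon nR_j(V)/(2J))$.
>
> Return the predictor defined by $V_1,\dots,V_J$.

Algorithm 1 solves $J$ convex programs and draws matrices with $O(nL)$ columns. We make no efficiency claim for Algorithm 2.

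**Theorem 1.** For $\delta>0$, Algorithm 1 is $(\epsilon,\delta)$-DP. Algorithm 2 is $(\epsilon,0)$-DP.

## 4 Risk analysis of DP state learning

### 4.1 Upper bounds

**Theorem 2.** For every distribution $P$ on $\mathcal X\times[-1,1]$, the outputs of Algorithms 1 and 2 satisfy, respectively,

$$\mathbb E\,\mathcal E(h)\lesssim\mathrm{opt}+L^{7/2}\frac{d^{1/4}}{n\epsilon}\qquad\text{and}\qquad\mathbb E\,\mathcal E(h)\lesssim\mathrm{opt}+L^{3}\frac{d^{1/2}}{n\epsilon}.$$

Exact labels give $\mathrm{opt}=0$, and labels accurate to within $\zeta$ give $\mathrm{opt}\le\zeta^2$.

### 4.2 Minimax lower bounds

**Theorem 3.** There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$. Consider an $(\epsilon,\delta)$-DP learner of one of the four types in Table 1, and let $\nu$ be the corresponding exponent. Then there is a finitely supported distribution $P$, labeled exactly by a pure state, for which the output $h$ satisfies

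$$P\Big(|h(X)-Y|>\frac1{288}\Big)\ge c\Big(\frac{d^{1/\nu}}{n\epsilon}\wedge1\Big)$$

with probability greater than $1/10$.

The predictor $h=0$ has risk at most one, so Theorems 2 and 3 determine the minimax risk.

**Corollary 1.** For $d\ge d_0$ and $0<\delta\le n^{-2}$,

$$\frac{d^{1/4}}{n\epsilon}\wedge1\ \lesssim\ \mathfrak R(\epsilon,\delta)\ \lesssim\ L^{7/2}\frac{d^{1/4}}{n\epsilon}\wedge1,$$

$$\frac{d^{1/2}}{n\epsilon}\wedge1\ \lesssim\ \mathfrak R(\epsilon,0)\ \lesssim\ L^{3}\frac{d^{1/2}}{n\epsilon}\wedge1.$$

In the PAC formulation, the learner must, with probability $9/10$, predict all but an $\alpha$ fraction of measurements to within $\gamma$. By Markov's inequality, $2^{q/4}/(\gamma^2\alpha\epsilon)$ examples suffice under approximate privacy, up to logarithmic factors. For $\gamma\le1/288$ and $\alpha<c$, Theorem 3 shows that $\Omega(2^{q/4}/(\alpha\epsilon))$ are necessary. Private learning of states is thus exponentially more expensive than online learning.

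## 5 Proper learners and noisy labels

In an experiment the label is often a single outcome $Y\in\{-1,1\}$ with conditional mean $\operatorname{tr}(\rho X)$. The relevant error is then $\mathbb E(h(X)-\operatorname{tr}(\rho X))^2=\mathcal E(h)-\mathrm{opt}$. The next theorem controls this excess risk for arbitrary bounded labels.

**Theorem 4.** Fix $\alpha\in(0,1)$ and one of the four types in Table 1. There is a constant $C(\alpha)$, polynomial in $1/\alpha$, such that if $n\ge C(\alpha)L^3d^{1/\nu}/\epsilon$, then some learner of that type satisfies $\mathbb E\,\mathcal E(h)\le\mathrm{opt}+\alpha$ for every $P$.

Single outcomes can be simulated from exact labels, one record at a time, without affecting privacy. Theorem 3 therefore applies to them too. Together with Theorem 4, this establishes Table 1.

## 6 Discussion

Approximate privacy raises the cost of learning a $q$-qubit state from order $q$ to order $2^{q/4}$. Requiring pure privacy squares the dependence on the dimension, and so does requiring the output to be a state.

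Our bounds leave logarithmic gaps. For proper learners and for single outcomes they are tight in $d$ and $\epsilon$ at fixed accuracy, and we have not determined the dependence on the accuracy. The hard measurements are also generic matrices. Some such feature is necessary, because the covering argument of Section 1.2 gives polynomial sample complexity when all measurements have descriptions of length polynomial in $q$.

## Appendix A. Proofs of lemmas and theorems

### A.1 Proof of Lemma 1

A column $v$ is a centered complex Gaussian vector with covariance $C=\rho+\sigma^2I$. Hence $\mathbb Ev^*Xv=\operatorname{tr}(CX)$ and

$$\operatorname{Var}(v^*Xv)=\operatorname{tr}(CXCX)\le\|C\|_F^2\le(1+\sigma^2\sqrt d)^2\le4.$$

The columns are independent, and each contributes $\sigma^{-2}-\log\det(I+\rho/\sigma^2)\le\sigma^{-2}$ to the divergence.

For part 3, assume $A\ne0$. By unitary invariance, $\|AG\|_F^2/\|A\|_F^2$ is a convex combination of $\mathrm{Gamma}(m,1)$ variables. Jensen's inequality gives $\mathbb E\exp(\|AG\|_F^2/(2\|A\|_F^2))\le2^m$. By Markov's inequality, the probability in question is at most $2^me^{-2m}\le e^{-m}$. ∎

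### A.2 Proof of Lemma 2

Let $A,A'$ be the two empirical losses in (1), and let $\rho,\rho'$ be the minimizers. Both minimizers are positive definite. Indeed, mixing a singular state with $I/d$ at weight $t$ lowers the regularizer by order $t\log(1/t)$ and raises the loss by $O(t)$.

Optimality of $\rho$ and convexity of $A$ give

$$A(\rho')-A(\rho)+\lambda\operatorname{tr}[(\rho'-\rho)\log\rho]\ge0.$$

Add the corresponding inequality for $\rho'$. Since $A-A'$ is $(2b/n)$-Lipschitz in trace norm,

$$\lambda\operatorname{tr}[(\rho-\rho')(\log\rho-\log\rho')]\le\frac{2b}n\|\rho-\rho'\|_1.\tag{2}$$

Put $x=\|\sqrt\rho-\sqrt{\rho'}\|_F$, and let $(a_i,u_i)$ and $(a'_j,u'_j)$ be the eigenpairs of the two states. The Cauchy–Schwarz inequality applied to $\int_{a'}^at^{-1/2}dt$ gives $(a-a')\log(a/a')\ge4(\sqrt a-\sqrt{a'})^2$. The trace in (2) therefore equals

$$\sum_{i,j}|\langle u_i,u_j'\rangle|^2(a_i-a_j')\log\frac{a_i}{a_j'}\ \ge\ 4x^2.$$

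Also $\rho-\rho'=\sqrt\rho(\sqrt\rho-\sqrt{\rho'})+(\sqrt\rho-\sqrt{\rho'})\sqrt{\rho'}$, so $\|\rho-\rho'\|_1\le2x$. Thus $4\lambda x^2\le4bx/n$. ∎

### A.3 Proof of Theorem 1

Fix neighboring samples, with minimizers $\hat\rho_j$ and $\hat\rho_j'$ in Algorithm 1. Use the same projection matrices $G_j$ in both runs. By Lemmas 1 and 2, outside an event of probability $\sum_je^{-m_j}\le\delta/2$ that depends only on these matrices,

$$\sum_{j=1}^J\Big\|\Big(\sqrt{\hat\rho_j}-\sqrt{\hat\rho_j'}\Big)G_j\Big\|_F^2\le\sum_{j=1}^J\frac{4m_j}{n^2\lambda_j^2}=\frac{4J\epsilon^2\sigma^2}{9L^2}\le\frac{\epsilon^2\sigma^2}{2L}.$$

The last step uses $J\le L$. The added noise has variance $\sigma^2/2$ in each real coordinate, and $2\log(2.5/\delta)\le L$. Conditionally on such matrices, Proposition 1 therefore applies with parameters $(\epsilon,\delta/2)$. Integrating over the $G_j$ proves the first claim.

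In Algorithm 2, each of the $J$ independent draws is $(\epsilon/J,0)$-DP by Proposition 2. Multiplying their densities proves the second claim. ∎

### A.4 Proof of Theorem 2

We first show that, for all $X\in\mathcal X$ and $y\in[-1,1]$,

$$(h(X)-y)^2\le\frac9n+324\sum_{j=1}^J\gamma_j^2\,\mathbf 1\{|h_{V_j}(X)-y|>3\gamma_j\}.\tag{3}$$

We have $|H_0-y|\le3\gamma_0$. If $|H_{j-1}-y|\le3\gamma_{j-1}$, then $y$ lies in the $j$th interval, so $|H_j-y|\le|h_{V_j}(X)-y|$. If every indicator vanishes, induction gives $|H_J-y|\le3\gamma_J\le3/\sqrt n$. Otherwise, let $j$ be the first index with a nonzero indicator. Then

$$|H_J-y|\le3\gamma_{j-1}+\sum_{l\ge j}3\gamma_{l-1}\le18\gamma_j.$$

This proves (3). Averaging over the sample gives, for both algorithms,

$$\mathcal E_S(h)\le\frac9n+324\sum_j\gamma_j^2R_j(V_j).\tag{4}$$

Next let $V\sim Q_\rho$ have $m_j$ columns. By Lemma 1 and Chebyshev's inequality, each group average misses $\operatorname{tr}(\rho X)$ by more than $\gamma_j$ with probability at most $1/4$. Hoeffding's inequality gives

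$$\mathbb P(|h_V(X)-\operatorname{tr}(\rho X)|>\gamma_j)\le e^{-L/8}\le1/n.\tag{5}$$

Let $\rho_*$ attain $\mathrm{opt}$, and write $r_i=\operatorname{tr}(\rho_*X_i)-Y_i$.

*Algorithm 1.* We have $\mathbf 1\{|u|>2\gamma_j\}\le\ell_j(u)/\gamma_j$, and $\operatorname{tr}(\rho\log\rho)\in[-\log d,0]$. Applying (5) to $\hat\rho_j$ and comparing with $\rho_*$ in (1), we get

$$\mathbb E[R_j(V_j)\mid S]\le\frac1n+\frac1{\gamma_j}\Big(\frac1n\sum_i\ell_j(r_i)+\lambda_j\log d\Big).$$

Moreover, $\sum_j\gamma_j\ell_j(u)\le|u|\sum_{\gamma_j<|u|}\gamma_j\le2u^2$. Thus (4) gives

$$\mathbb E\,\mathcal E_S(h)\lesssim\frac1n+\mathrm{opt}+JL^{3/2}\log d\cdot\frac{d^{1/4}}{n\epsilon}.$$

*Algorithm 2.* Apply Proposition 2 with $Q=Q_{\rho_*}$. By (5) and Lemma 1,

$$\mathbb E[R_j(V_j)\mid S]\le\frac1n+\frac1n\sum_i\mathbf 1\{|r_i|>2\gamma_j\}+\frac{2Jm_j\sqrt d}{n\epsilon}.$$

Since $\sum_j\gamma_j^2\mathbf 1\{|u|>2\gamma_j\}\le u^2$, inequality (4) gives $\mathbb E\,\mathcal E_S(h)\lesssim1/n+\mathrm{opt}+J^2L\sqrt d/(n\epsilon)$.

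Proposition 3 completes both proofs. ∎

### A.5 Proof of Theorem 3

We use the following standard Gaussian inequalities.

**Proposition 4 (Pisier, 1986; Vershynin, 2012).** Let $\theta\sim N(0,I_D)$.

1. If $f$ is smooth and Lipschitz and $k\ge2$ is even, then $\|f(\theta)-\mathbb Ef(\theta)\|_{L^k}\le\frac\pi2\sqrt k\,(\mathbb E\|\nabla f(\theta)\|^k)^{1/k}$.
2. If $f$ is 1-Lipschitz, then $\operatorname{Var}f(\theta)\le1$ and $\mathbb P(f(\theta)\ge\mathbb Ef(\theta)+t)\le e^{-t^2/2}$ for $t\ge0$.
3. A real standard Gaussian $D\times D$ matrix has norm greater than $3\sqrt D$ with probability at most $e^{-D/2}$.

We also need group privacy in the following form.

**Lemma 3.** Let $h,h'$ be the outputs of an $(\epsilon,\delta)$-DP learner on two fixed samples that differ in at most $K$ records. If $|\Psi|\le B$, then

$$\mathbb E\Psi(h)-\mathbb E\Psi(h')\le(e^{\epsilon K}-1)\big(\mathbb E|\Psi(h')|+2B\delta/\epsilon\big).$$

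*Proof.* Put $w=e^{\epsilon K}-1$. Iterating Definition 1 compares the two laws, in both directions, with factor $1+w$ and additive term $\delta w/(e^\epsilon-1)\le\delta w/\epsilon$. Integration over level sets gives

$$\mathbb E\Psi_+(h)\le(1+w)\mathbb E\Psi_+(h')+\frac{B\delta w}{\epsilon},\qquad\mathbb E\Psi_-(h)\ge(1-w)\mathbb E\Psi_-(h')-\frac{B\delta w}{\epsilon}.$$

Subtract the second inequality from the first. ∎

#### A.5.1 The hard distribution

Let $N\le n\epsilon$ and $D$ be positive integers with $D+N+2\le d$, and let $0<\tau\le1/100$. They are chosen in Section A.5.4. Put $\kappa=1/144$. All Gaussians below are real.

Draw $\theta\sim N(0,I_D)$. Given $\theta$, generate a pair $(s,W)$ as follows. The sign $s$ is uniform, and

$$W=\frac{UU^\top-U'U'^\top}{9D},$$

where $U,U'$ are $D\times D$ matrices. The first column of $U$ is $(\theta+\sqrt3\,\xi)/2$. The vector $\xi$, the other columns of $U$ and the columns of $U'$ are standard Gaussian. They are independent of each other and of $(s,\theta)$.

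Take $N$ conditionally independent copies $(s_i,W_i)$, with noise vectors $\xi_i$. Write $[W]=W$ if $\|W\|\le1$, and $[W]=0$ otherwise. Choose standard basis vectors $e_0,\dots,e_{N+1}$ of the remaining $d-D$ coordinates, and put $E_i=e_0e_i^\top+e_ie_0^\top$. The $i$th *atom* is the record

$$\big([s_iW_i]\oplus E_i,\ \kappa s_i\big).$$

The distribution $P$ gives mass $p=\tau/(n\epsilon)$ to each atom, and the remaining mass to the null record $(0,0)$.

**Lemma 4.** There is a universal $C_0$ such that, if $D\ge C_0N$, then with probability at least $0.99$ the distribution $P$ is labeled exactly by a pure state.

*Proof.* Put $r=\|\theta\|^2/D$. Given $\theta$, the variable $\theta^\top W\theta/(4D)$ has the law of

$$\frac r{36}\Big[\frac14\Big(\sqrt r+\sqrt{3/D}\,z\Big)^2+\frac{\chi^2_{D-1}-\chi^2_D}D\Big],$$

where $z\sim N(0,1)$ and the two chi-squared variables are independent. The variables $r-1$ and $(\chi^2_{D-1}-\chi^2_D)/D$ are $O(D^{-1/2})$ in every fixed $L^k$. Hence

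$$c_i=s_i\Big(\kappa-\frac{\theta^\top W_i\theta}{4D}\Big)$$

satisfies $\mathbb Ec_i^2\lesssim1/D$.

Unconditionally, each $U$ and $U'$ is a standard Gaussian matrix. Apply Markov's inequality, Chebyshev's inequality and Proposition 4(3). For large $C_0$, with probability at least $0.99$ we have $\sum_ic_i^2\le1/4$, $\|\theta\|^2\le2D$ and $\|W_i\|\le1$ for all $i$. On this event we can choose $c_{N+1}$ so that

$$\psi=\frac{\theta}{2\sqrt D}\oplus\Big(\frac12e_0+\sum_{i=1}^{N+1}c_ie_i\Big)$$

is a unit vector. Then $\psi^\top(s_iW_i\oplus E_i)\psi=s_i\theta^\top W_i\theta/(4D)+c_i=\kappa s_i$. ∎

Although the labels are exact, the atoms depend on $\theta$ only through the vectors $\theta+\sqrt3\,\xi_i$. We use this in Section A.5.4.

#### A.5.2 A Lipschitz function for every predictor

For a fixed predictor $h$, define

$$g_{h,i}(W)=\mathrm{clip}\Big(\frac2\kappa h([W]\oplus E_i)\Big),\qquad a_h(\theta)=\frac1N\sum_{i=1}^N\mathbb E[s\,g_{h,i}(sW)\mid\theta].$$

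Thus $a_h(\theta)$ measures how well $h$ predicts the sign of a fresh pair $(s,W)$.

**Lemma 5.** There are universal $c_1,D_0>0$ such that the following holds for $D\ge D_0$. For every $h$ there is a 1-Lipschitz function $\varphi_h:\mathbb R^D\to[0,\infty)$, with standard Gaussian mean at most $1$, such that

$$a_h(\theta)\ge\tfrac14\quad\Longrightarrow\quad\varphi_h(\theta)\ge R.$$

Here $R=c_1D^{1/4}$ for arbitrary $h$, and $R=c_1D^{1/2}$ for proper $h$.

*Proof.* Consider first an arbitrary $h$. On any Euclidean space, write $Tf(x)=\mathbb Ef((x+z)/\sqrt2)$, where $z$ is standard Gaussian. For bounded $f$, the function $Tf$ is smooth and

$$\nabla Tf(x)=\mathbb E\big[f((x+z)/\sqrt2)\,z\big].\tag{6}$$

Let $g=N^{-1}\sum_ig_{h,i}$, and define

$$F(U)=\mathbb E_{s,U'}\Big[s\,g\Big(s\,\frac{UU^\top-U'U'^\top}{9D}\Big)\Big].$$

Then $|F|\le1$ and $F(UO)=F(U)$ for every orthogonal $O$. Let $\Gamma$ be a standard Gaussian $D\times D$ matrix, with first column $\Gamma_1$. Exchanging the two matrices and reversing $s$ shows that $\mathbb EF(\Gamma)=0$. Put

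$$H=TF,\qquad f(x)=\mathbb E[H(\Gamma)\mid\Gamma_1=x].$$

Two applications of $T$ replace $\theta$ by $(\theta+\sqrt3\,\xi)/2$ in law, so $a_h=Tf$. Also $|f|\le1$, and $f$ has Gaussian mean zero.

We next show that $f$ is rarely large. By (6), $\|\nabla H\|_F\le1$. The function $H$ inherits the invariance of $F$, so $\nabla H(\Gamma O)=\nabla H(\Gamma)O$. Take $O$ Haar distributed and independent of $\Gamma$. It follows that the first column of $\nabla H(\Gamma)$ has the law of $\nabla H(\Gamma)u$, where $u$ is an independent uniform unit vector.

For even $k$ we have $\mathbb Eu_1^k\le(k/D)^{k/2}$. If $B$ is fixed with $\|B\|_F\le1$, then $\|Bu\|^2$ has the law of $\sum_jb_j^2u_j^2$ with $\sum_jb_j^2\le1$. Convexity gives $\mathbb E\|Bu\|^k\le(k/D)^{k/2}$. Now $\nabla f(\Gamma_1)$ is the conditional expectation of the first column of $\nabla H(\Gamma)$ given $\Gamma_1$. Jensen's inequality and Proposition 4(1) therefore yield

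$$\|f(\theta)\|_{L^k}\le\frac\pi2\sqrt k\sqrt{\frac kD}\le\frac{2k}{\sqrt D}.$$

Let $k$ be the largest even integer not exceeding $\sqrt D/(16e)$. By Markov's inequality, the set $A=\{f\ge1/8\}$ has Gaussian measure at most $e^{-k}$.

Put $b=T\mathbf 1_A$, so that $a_h\le1/8+b$. If $A$ is a null set, take $\varphi_h=0$. Otherwise $0<b<1$, and we set

$$\varphi_h=\big(\Phi^{-1}(b)+\sqrt k\big)_+.$$

Among events of probability $b$, a half-space maximizes the integral of a given linear Gaussian functional. Hence (6) gives $\|\nabla b\|\le\Phi'(\Phi^{-1}(b))$, and $\varphi_h$ is 1-Lipschitz. This gradient bound is due to Bakry and Ledoux (1996).

If $a_h(\theta)\ge1/4$, then $b(\theta)\ge1/8$, and so $\varphi_h(\theta)\ge\sqrt k-2\ge c_1D^{1/4}$. On the other hand,

$$\mathbb P(\varphi_h(\theta)>0)\le\frac{e^{-k}}{\Phi(-\sqrt k)}\le\frac12$$

for large $D$. Thus zero is a median of $\varphi_h(\theta)$. Its variance is at most one, so its mean is at most one.

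Now let $h(X)=\operatorname{tr}(\omega X)$ be proper. Let $\Sigma$ be the real part of the upper left $D\times D$ block of $\omega$. It is positive semidefinite with trace at most one. Since $\mathbb E[s\,g_{h,i}(0)]=0$ and $\mathrm{clip}$ is 1-Lipschitz,

$$a_h(\theta)\le\frac2\kappa\,\mathbb E\big[|\operatorname{tr}(\Sigma W)|\mid\theta\big]\le\frac2\kappa\cdot\frac{\theta^\top\Sigma\theta/4+2+2\sqrt D}{9D}.$$

In the numerator, the first columns of $U$ and $U'$ contribute at most $\theta^\top\Sigma\theta/4+2$. The other columns contribute a centered sum of variance at most $4D$. For large $D$, the condition $a_h(\theta)\ge1/4$ thus forces $\theta^\top\Sigma\theta\gtrsim D$. The function $\varphi_h(\theta)=\|\Sigma^{1/2}\theta\|$ has all the required properties. ∎

#### A.5.3 Accuracy makes the Lipschitz function large

Suppose, for a contradiction, that on every finitely supported distribution labeled exactly by a pure state, the learner achieves

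$$P(|h(X)-Y|>\kappa/2)\le Np/20\tag{7}$$

with probability at least $9/10$.

Run the learner on a sample from the random distribution above. Generate the sample by drawing $n$ atom indices independently of everything else, with index $0$ for the null record. Let $K_i$ count the occurrences of index $i$. Since $e^\epsilon-1\le2\epsilon$,

$$\mathbb E(e^{\epsilon K_i}-1)\le e^{2\tau}-1\le3\tau\quad(1\le i\le N),\qquad\mathbb Ee^{\epsilon(K_1+\dots+K_N)}\le e^{2\tau N}.\tag{8}$$

By Lemma 4, inequality (7) holds with probability at least $0.89$. When it holds, $s_ig_{h,i}(s_iW_i)=1$ for at least $95\%$ of the atoms. Therefore

$$\frac1N\sum_i\mathbb E[s_ig_{h,i}(s_iW_i)]\ge0.89\cdot0.9-0.11\ge0.69.$$

Let $h'$ be the output after atom $i$ is redrawn independently given $\theta$. Apply Lemma 3 conditionally on everything except the learner's coins. By (8) and $\delta\le\epsilon$,

$$\mathbb E[s_ig_{h,i}(s_iW_i)]\le\mathbb E[s_ig_{h',i}(s_iW_i)]+9\tau.$$

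Given $\theta$, the output $h'$ has the law of $h$ and is independent of $(s_i,W_i)$. Averaging over $i$ gives $\mathbb Ea_h(\theta)\ge0.6$. Since $a_h\le1$, Lemma 5 implies

$$\mathbb P(\varphi_h(\theta)\ge R)\ge2/5.\tag{9}$$

#### A.5.4 Privacy keeps the Lipschitz function small

*Pure privacy.* Let $h_0$ be the output on $n$ null records. It is independent of $\theta$ and of the indices. Group privacy, (8) and Proposition 4(2) give, for $R\ge1$,

$$\mathbb P(\varphi_h(\theta)\ge R)\le e^{2\tau N}\,\mathbb P(\varphi_{h_0}(\theta)\ge R)\le e^{2\tau N-(R-1)^2/2}.$$

This contradicts (9) if $R\ge5\sqrt N$.

*Approximate privacy.* Let $\theta'$ be a standard Gaussian vector independent of everything else, and put $\theta_t=\theta\cos t+\theta'\sin t$. Write $\dot\theta_t$ for its derivative in $t$. The centered Gaussian vector

$$\dot\theta_t+\frac{\sin t}{\sqrt3}\sum_{i=1}^N\xi_i$$

is uncorrelated with $\theta_t$ and with every $\theta+\sqrt3\,\xi_i$. It is therefore independent of $(\theta_t,h)$.

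For $0<t<\pi/2$, the vector $\theta_t$ has a density given $h$, so $\varphi_h$ is almost surely differentiable at $\theta_t$. Set the gradient to zero where it does not exist. Integrating the derivative of the Lipschitz function $t\mapsto\varphi_h(\theta_t)$ and using the independence above, we obtain

$$\mathbb E\varphi_h(\theta)-\mathbb E\varphi_h(\theta')=\int_0^{\pi/2}\frac{\sin t}{\sqrt3}\sum_{i=1}^N\mathbb E\langle\nabla\varphi_h(\theta_t),\xi_i\rangle\,dt.\tag{10}$$

Let $h^{(i)}$ be the output after every occurrence of atom $i$ is replaced by the null record. Put $\Psi(h)=\langle\nabla\varphi_h(\theta_t),\xi_i\rangle$, which is bounded in absolute value by $\|\xi_i\|$. The vector $\xi_i$ is independent of $h^{(i)}$, $\theta_t$ and the indices taken together. Given the indices, $\Psi(h^{(i)})$ therefore has mean zero and mean absolute value at most one. Lemma 3, (8) and $\mathbb E\|\xi_i\|\le\sqrt D$ give

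$$\mathbb E\Psi(h)\le3\tau(1+2\delta\sqrt D/\epsilon).$$

Since $\mathbb E\varphi_h(\theta')\le1$, identity (10) yields

$$\mathbb E\varphi_h(\theta)\le1+2\tau N(1+2\delta\sqrt D/\epsilon).$$

By (9) and $\varphi_h\ge0$, the left side is at least $2R/5$. We reach a contradiction if

$$R\ge5N\qquad\text{and}\qquad2\tau(1+2\delta\sqrt D/\epsilon)<1.\tag{11}$$

*Choice of parameters.* Let $C_1$ be a large universal integer, and set

$$d_0=4C_1,\qquad N=\Big\lfloor\Big(\frac d{4C_1}\Big)^{1/\nu}\wedge n\epsilon\Big\rfloor,\qquad D=C_1N^\nu,\qquad\tau=\frac1{100\sqrt{C_1}}.$$

Then $N\ge1$ and $D+N+2\le d$, and Lemmas 4 and 5 apply. The exponents in Table 1 give $R\ge5\sqrt N$ in both pure cases and $R\ge5N$ in both approximate cases. Also

$$\frac{\delta\sqrt D}{\epsilon}\le\frac{\sqrt{C_1}\,N^2}{n^2\epsilon}\le\sqrt{C_1},$$

so the second condition in (11) holds.

Hence (7) fails with probability greater than $1/10$ on some admissible distribution. Finally, $\kappa/2=1/288$ and $Np/20\gtrsim d^{1/\nu}/(n\epsilon)\wedge1$. ∎

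### A.6 Proof of Theorem 4

We release one matrix $V$ with $m=L\lceil10^4/\alpha^2\rceil$ columns, at privacy level $\epsilon'=\alpha\epsilon/100$. Put $A_V(X)=\operatorname{tr}(XVV^*)/m$.

- For an arbitrary predictor, take $\sigma^2=d^{-1/2}$ and $h(X)=\mathrm{clip}(A_V(X)-\sigma^2\operatorname{tr}X)$.
- For a proper predictor, take $\sigma^2=1/(d\sqrt m)$ and output the state $VV^*/\|V\|_F^2$.

In both cases, if $V\sim Q_\rho$, then

$$\mathbb E|h(X)-\operatorname{tr}(\rho X)|\le6/\sqrt m.\tag{12}$$

In the first case this follows directly from Lemma 1. In the second, Lemma 1 gives $\mathbb E|A_V(X)-\operatorname{tr}(\rho X)|\le3/\sqrt m$ for every $X\in\mathcal X$, including $X=I$. We then use $|h(X)-A_V(X)|\le|1-A_V(I)|$.

For approximate privacy, let $V$ be a noisy projection of the minimizer (1) with $\ell(u)=u^2$ and $\lambda=12\sqrt{mL}/(n\epsilon'\sigma)$. This loss is 4-Lipschitz on $[-2,2]$. For fixed neighboring samples, Lemmas 1 and 2 bound the distance between the two projected square roots by $8\sqrt m/(n\lambda)$, except with probability $e^{-m}\le\delta/2$. The argument of Section A.3 gives $(\epsilon',\delta)$-DP. Put $\eta=\lambda\log d$.

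For pure privacy, draw $V$ by Proposition 2 with base measure $\Pi$, score $\mathcal E_S(h)$ and $b=4$. Compare with $Q=Q_{\rho_*}$, where $\rho_*$ attains $\mathrm{opt}$. Put $\eta=8m/(\sigma^2n\epsilon')$.

In each case, (12) gives $\mathbb E\,\mathcal E_S(h)\le\mathrm{opt}+24/\sqrt m+\eta$. Since $\mathcal E_S(h)\le4$, Proposition 3 gives

$$\mathbb E\,\mathcal E(h)\le\mathrm{opt}+\frac{24}{\sqrt m}+8\epsilon'+4\delta+\eta\le\mathrm{opt}+\frac\alpha3+4\delta+\eta.$$

Substituting the two values of $\sigma$ shows that $\eta\le\mathrm{poly}(1/\alpha)\,L^3d^{1/\nu}/(n\epsilon)$ in all four cases. A sufficiently large $C(\alpha)$ makes $4\delta+\eta\le\alpha/2$. ∎

## References

- S. Aaronson (2007). The learnability of quantum states. *Proc. R. Soc. A.*
- S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak (2018). Online learning of quantum states. *NeurIPS.*
- S. Aaronson and G. Rothblum (2019). Gentle measurement of quantum states and differential privacy. *STOC.*
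- R. Arora, R. Bassily, C. Guzmán, M. Menart and E. Ullah (2022). Differentially private generalized linear models revisited. *NeurIPS.*
- S. Arunachalam, Y. Quek and J. Smolin (2021). Private learning implies quantum stability. arXiv:2102.07171.
- D. Bakry and M. Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*
- R. Bassily, A. Smith and A. Thakurta (2014). Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS.*
- M. Bun, R. Livni and S. Moran (2020). An equivalence between private classification and online prediction. *FOCS.*
- M. Bun, J. Ullman and S. Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC.*
- T. T. Cai, Y. Wang and L. Zhang (2021). The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. *Ann. Statist.*
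- K. Chaudhuri, C. Monteleoni and A. Sarwate (2011). Differentially private empirical risk minimization. *JMLR.*
- C. Dwork and A. Roth (2014). *The Algorithmic Foundations of Differential Privacy.*
- C. Dwork, K. Talwar, A. Thakurta and L. Zhang (2014). Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. *STOC.*
- V. Feldman and D. Xiao (2014). Sample complexity bounds on differentially private learning via communication complexity. *COLT.*
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC.*
- B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi (2021). Sample-efficient proper PAC learning with approximate differential privacy. *STOC.*
- N. Golowich (2021). Differentially private nonparametric regression under a growth condition. *COLT.*
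- S. Gopi, Y. T. Lee, D. Liu, R. Shen and K. Tian (2023). Private convex optimization in general norms. *SODA.*
- D. Gosset and J. Smolin (2019). A compressed classical description of quantum states. *TQC.*
- M. Hardt and K. Talwar (2010). On the geometry of differential privacy. *STOC.*
- M. Kapralov and K. Talwar (2013). On differentially private low rank approximation. *SODA.*
- B. Lee, C. Park and J. Ahn (2025). Optimal differentially private kernel learning with random projection. arXiv:2507.17544.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS.*
- S. Moran and C. Yan (2026). Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- H. L. Nguyen, J. Ullman and L. Zakynthinou (2020). Efficient private algorithms for learning large-margin halfspaces. *ALT.*
- G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
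- R. Raz (1999). Exponential separation of quantum and classical communication complexity. *STOC.*
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications.*
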